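# Limits of Model Selection for One-Versus-All Codes of Gaussian Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how well the Gaussian kernel width of a multiclass support vector machine (SVM) can be chosen from the data on which it is trained. We consider one-versus-all codes of exactly optimized SVMs with any fixed finite cost parameter. A selection rule receives $\ell$ training examples and $n\ge0$ validation examples, and chooses among $G\ge2$ prescribed widths, where $\ell$ is large and $G(n+\ln\ell)\le\ell/\ln^2\ell$. We prove that every rule has regret at least of order $\sqrt{\ln G/(n+\ln\ell)}$ on some noise-free problem with $O(n+\ln\ell)$ classes in dimension $\ell$. For $n\ge\ln\ell$, minimizing the validation error attains this order. Without validation examples, no rule is uniformly consistent on grids of size $\ell^a$, $0<a<1$. We also give three-class problems on which the exact leave-one-out (LOO) error, with probability tending to one, rejects a width with no test errors in favor of one with test error at least $1/3$. The distributions are worst-case ones: they depend on $\ell$, are high dimensional, and make the outputs of the machines nearly tied.**

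***Index Terms*—Error correcting output codes (ECOC), leave-one-out error, lower bounds, model selection, support vector machines.**

## I. Introduction

A multiclass problem is often solved by training several binary classifiers and decoding their outputs. Error correcting output codes (ECOC) [6], [1] describe such reductions in a common language. The one-versus-all code is the simplest, and it is competitive when its binary classifiers are well-tuned kernel machines [17]. Much therefore depends on tuning, which typically means choosing the width of a Gaussian kernel from a grid.

One would like to make this choice without giving up training data. The usual tools are cross validation [2] and bounds on the leave-one-out (LOO) error [10], [20], [5]. Passerini, Pontil, and Frasconi [16] derived such a bound for ECOC of kernel machines and used it to select a common Gaussian width for support vector machines (SVMs). In their experiments the selected width was close to the best one. They asked for a sharper bound and suggested tuning several hyperparameters at once. This raises a more basic question: is there *any* criterion, computed from the training set, that is guaranteed to select a nearly best machine?

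Known results do not settle it. The LOO error has distribution-free guarantees for nearest neighbor rules [18]. For SVMs, uniform stability controls Lipschitz losses under sufficiently strong regularization [3], and compression arguments give risk bounds based on the number of support vectors [4]. Neither determines the misclassification rate of each candidate.

On the negative side, there are lower bounds for particular estimators [11], [15] and for tests that use the learner as a black box [14]. The closest work is that of Gastpar *et al.* [8], [9]. They show that the error of an algorithm cannot be estimated from its training set if the algorithm favors a suitable family of hypotheses, such as linear functionals over a finite field or nearly orthogonal functions. Our algorithm is prescribed in advance. Our task is also easier than estimation, since the candidates need only be compared.

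In this paper we answer the question negatively for one-versus-all Gaussian SVMs, when the dimension and the number of classes may grow with the sample size $\ell$. Logarithmically many classes suffice. We determine, up to a constant factor, the worst-case regret of selection with $n$ validation examples, for $n$ between $\ln\ell$ and nearly $\ell/G$, where $G$ is the grid size. It is the regret obtained from the validation errors alone. We also show that the exact LOO error can rank two widths in the wrong order with probability tending to one.

Section II fixes the setting. Section III gives the bound for arbitrary selection rules, and Section IV treats the LOO error. Section V explains the constructions. Proofs are in the Appendix.

## II. Background on Model Selection for ECOC

Let $D_\ell=\{(x_i,y_i)\}_{i=1}^\ell$ be an i.i.d. sample with labels in $\{0,\dots,Q\}$. The one-versus-all coding matrix has entries $m_{qs}=1$ if $q=s$ and $m_{qs}=-1$ otherwise. Fix a cost $0<C<\infty$ and widths $\gamma_1>\dots>\gamma_G>0$, and put $K_g(x,x')=\exp(-\gamma_g\|x-x'\|^2)$. Machine $s$ with width $\gamma_g$ is the minimizer $f_{sg}$ of

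$$\frac12\|f\|_{K_g}^2+C\sum_{i=1}^\ell|1-m_{y_is}f(x_i)|_+ .$$

As in the analysis of [16], there is no separate bias term. The optimality conditions give

$$f_{sg}=\sum_i\alpha_im_{y_is}K_g(x_i,\cdot),\qquad 0\le\alpha_i\le C, \tag{1}$$

where $\alpha_i=C$ if $m_{y_is}f_{sg}(x_i)<1$ and $\alpha_i=0$ if $m_{y_is}f_{sg}(x_i)>1$.

For $\mathbf g=(g_0,\dots,g_Q)$, linear decoding predicts $\arg\max_sf_{sg_s}(x)$, with ties broken in any fixed way. Let $\operatorname{err}(\mathbf g)$ be the probability that this classifier errs on a new example. It is a function of $D_\ell$. We write $\operatorname{err}(g)$ when all machines use $\gamma_g$.

A *selection rule* is any measurable, possibly randomized, map from $D_\ell$ and $n$ independent validation examples to an index $\hat g$. It may use $C$ and the grid, and perform unlimited computation. Its *regret* is

$$\mathbb E\Big[\operatorname{err}(\hat g)-\min_g\operatorname{err}(g)\Big].$$

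The case $n=0$ includes minimizing the LOO error or any bound on it. It also includes cross validation followed by retraining on all of $D_\ell$.

## III. A Lower Bound for All Selection Rules

*Theorem 3.1:* There is an absolute constant $c>0$ with the following property. Let $0<C<\infty$, let $\ell$ be sufficiently large in terms of $C$, and let $G\ge2$ and $n\ge0$ satisfy

$$G(n+\ln\ell)\le\ell/\ln^2\ell. \tag{2}$$

Then there is $Q\le4\cdot10^5(n+\ln\ell)$ such that, for every grid of $G$ widths, the following hold.

(a) For every selection rule there is a distribution on $\mathbb R^\ell\times\{0,\dots,Q\}$ on which its regret is at least

$$c\sqrt{\frac{\ln G}{n+\ln\ell}}. \tag{3}$$

(b) For every rule that selects a separate width for each machine, there is a distribution on the same space with $\mathbb E\operatorname{err}(\hat{\mathbf g})\ge0.4$, although $\min_{\mathbf g}\operatorname{err}(\mathbf g)=0$ with probability at least $0.99$.

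In both cases the distribution has finite support and the label is a function of the input.

Comparing (3) with validation gives the optimal order.

*Corollary 3.1:* Under the assumptions of Theorem 3.1, let $n\ge\ln\ell$. The minimax regret over all distributions on $\mathbb R^\ell\times\{0,\dots,Q\}$ lies between $c\sqrt{\ln G/(2n)}$ and $\sqrt{\ln G/(2n)}$. The upper bound holds for the rule that minimizes the validation error.

In this sense the whole training set is worth only $O(\ln\ell)$ validation examples in the worst case. We note three consequences for $n=0$.

- **A common width.** On any grid of $\lceil\ell^a\rceil$ widths, $0<a<1$, the worst-case regret of every rule stays above $c\sqrt a$. Yet $\ln^2\ell$ validation examples make it tend to zero.
- **Several hyperparameters.** If each machine has its own width, two candidate values already give constant regret, by part (b).
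- **Sharper error estimates.** Suppose two statistics estimate $\operatorname{err}(1)$ and $\operatorname{err}(2)$ with mean absolute error at most $e$ for all distributions. Choosing the smaller has regret at most $2e$, so $e\ge(c/2)\sqrt{\ln2/\ln\ell}$. Accuracy $e$, uniformly over dimensions and numbers of classes, therefore needs a sample size exponential in $1/e^2$.

## IV. Selection by the LOO Error

Let $\operatorname{loo}(g)$ be the fraction of training examples that are misclassified when they are deleted, one at a time, and all machines are retrained with the same $C$ and $\gamma_g$. For this criterion, three classes and two widths suffice for a constant loss.

*Theorem 4.1:* Fix $0<C<\infty$ and two distinct widths. For every sufficiently large $\ell$ there is a finitely supported, noise-free, three-class distribution in dimension $O(\ell^3)$ with the following property. With probability tending to one as $\ell\to\infty$, one width has

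$$\operatorname{loo}=0,\qquad\operatorname{err}\ge1/3,$$

and the other has

$$\operatorname{loo}\ge1/3,\qquad\operatorname{err}=0 .$$

Thus even a bound equal to the LOO error would not yield a distribution-free guarantee for selection.

## V. Outline of the Constructions

### A. Gaussian Machines on a Small Cluster

We place most of the data in a very small cluster in which no class has a majority. There all machines output nearly $-1$, a known feature of one-versus-all SVMs [13], and small corrections decide the prediction. As the cluster shrinks, these corrections are described by a machine with a linear kernel. This is related to the linear limit of Gaussian SVMs studied in [12].

We add a few distant points, called *landmarks*. Moving a cluster point slightly toward them changes its outputs, in a way that depends on both the machine and the width. These changes can be prescribed arbitrarily. We can therefore make each machine, at each width, solve a quadratic program whose constant terms we choose. For another use of specially designed polytopes to force worst-case behavior of SVMs, see [7].

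### B. Hiding the Better Width

Each machine is associated with a random polynomial. An example reveals its value and derivative at one node, and the machine computes the Hermite interpolant of the revealed data. With high probability the interpolation error has the same sign at all unseen nodes, and this sign decides whether those nodes are classified correctly. The sign is nearly independent of the sample, although one new node would reveal it. This is a real-valued version of Shamir's secret sharing [19]. A comparable sensitivity to sample size occurs over finite fields in [8], [9].

The constraints that enforce interpolation must themselves be sampled, at a logarithmic overhead. Multiple classes absorb this overhead, because one example can carry data for one machine and a constraint for many others.

Theorem 4.1 rests on the familiar observation that a learner depending on the parity of a count can mislead the LOO estimate (see [11]). We make the Gaussian SVM behave in this way.

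## VI. Conclusion

We have shown that no use of the training set gives a distribution-free, polynomial-rate guarantee for selecting the width of one-versus-all Gaussian SVMs, uniformly over dimensions and numbers of classes. In the range of Corollary 3.1, plain validation is optimal up to a constant.

The constructions have large constants and rely on exact optimization and extremely small multiclass margins. They do not conflict with the empirical success reported in [16], but they show that an explanation of it needs assumptions on the problem. We have not determined the optimal regret for fixed $G$ and $n=0$. Other codes, and problems with margins bounded away from zero, are also not covered.

## Appendix

We first prove three lemmas. Fix $\ell$, $C$, the grid, $Q\ge2$, and a dimension $D$.

A *descriptor* is a pair $\omega=(u,o)$, with features $u\in\mathbb R^D$ and offsets $o=(o_{sg})\in\mathbb R^{(Q+1)G}$. The *anchor* of class $r$ is the descriptor with $u=0$ and $o_{sg}=\mathbf 1[s=r]$, labeled $r$. A *landmark* is a symbol $(r,k)$, $0\le r\le Q$, $1\le k\le G$, also labeled $r$.

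A list of at most $\ell$ labeled descriptors and landmarks is *anchored* if:

- each landmark occurs at least $2/C$ times;
- for each $s$, the anchors of classes other than $s$ outnumber the descriptors labeled $s$ by at least $2/C$.

Write $(\omega_i,y_i)$ for the labeled descriptors in the list. A function

$$h(u,o)=\gamma_g\langle v,u\rangle+o_{sg},\qquad v=\sum_i\alpha_im_{y_is}u_i,$$

is *admissible for $(s,g)$* if $\alpha_i=C$ whenever $y_i=s$, and the indices with $y_i\ne s$ satisfy

$$0\le\alpha_i\le C,\qquad h(\omega_i)\le0,\qquad\alpha_ih(\omega_i)=0,\qquad\sum_{y_i\ne s}\alpha_i\le\tfrac12 .$$

*Lemma 1.1:* There are distinct nonzero points $z_{rk}\in\mathbb R^{D+(Q+1)G}$ and injective maps $x_\tau$, $\tau>0$, from descriptors to this space, with $x_\tau\to0$ uniformly on bounded sets as $\tau\to0$, such that the following holds. Train $f_{sg}$ on an anchored list, replacing $(r,k)$ by $z_{rk}$ and $\omega_i$ by $x_\tau(\omega_i)$. Then $f_{sg}(z_{rk})=m_{rs}$ for small $\tau$. If $h$ is admissible for $(s,g)$, then for every descriptor $\omega$,

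$$\lim_{\tau\to0}\frac{f_{sg}(x_\tau(\omega))+1}{2\tau^2}=h(\omega). \tag{4}$$

*Proof:* *The maps.* Put $z_{rk}=(0,\sqrt{kL}\,e_{rk})$, where the $e_{rk}$ are coordinate vectors and $L$ is large. Let $A^{sg}$ and $a^{sg}_{rk}$ be the unique coefficients for which

$$A^{sg}K_g(0,\cdot)+\sum_{r,k}a^{sg}_{rk}K_g(z_{rk},\cdot)$$

equals $-1$ at $0$ and $m_{rs}$ at each $z_{rk}$. As $L\to\infty$ the Gram matrix tends to the identity, so $A^{sg}\to-1$ and $a^{sg}_{rk}\to m_{rs}$. Define the square matrix

$$T_{(s,g),(r,k)}=a^{sg}_{rk}\sqrt{kL}\,e^{-\gamma_gkL}.$$

To see that $T$ is invertible for large $L$, choose $\psi_k$ with $\psi_{k+1}-\psi_k=(\gamma_k+\gamma_{k+1})/2$. The sequence $\gamma_gk-\psi_k$ has its unique minimum at $k=g$. Multiply column $(r,k)$ by $e^{\psi_kL}/\sqrt{kL}$ and row $(s,g)$ by $e^{(\gamma_gg-\psi_g)L}$. The resulting entries tend to $m_{rs}\mathbf 1[k=g]$. This limit is invertible, since the coding matrix has eigenvalues $2$ and $1-Q$.

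Fix $L$ such that $T$ is invertible, all $|A^{sg}+1|<1/2$, and $C\ell e^{-\gamma_GL/2}\le1/2$. Define $p=p(u,o)$ and $x_\tau$ by

$$\gamma_g\Big(\tfrac12\|u\|^2+(Tp)_{sg}\Big)=o_{sg}\quad\text{for all }s,g,\qquad x_\tau(u,o)=(\tau u,\tau^2p). \tag{5}$$

These maps are injective.

*The landmarks.* Write $f=f_{sg}$ and $\gamma=\gamma_g$. For small $\tau$, the examples located elsewhere contribute at most $1/2$ in absolute value to $f(z_{rk})$. If $m_{rs}f(z_{rk})<1$, all copies of this landmark have coefficient $C$, which gives $m_{rs}f(z_{rk})\ge3/2$. If $m_{rs}f(z_{rk})>1$, they all have coefficient zero, which gives $m_{rs}f(z_{rk})\le1/2$. Hence $f(z_{rk})=m_{rs}$.

*The cluster.* Let $\alpha_i^\tau$ be the coefficients of the descriptors in (1). Put $A_\tau=\sum_i\alpha_i^\tau m_{y_is}$ and $v_\tau=\sum_i\alpha_i^\tau m_{y_is}u_i$, and let $a^\tau_{rk}$ be the total signed coefficient of $z_{rk}$. All these quantities are bounded as $\tau\to0$. Taylor expansion gives

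$$f(0)=A_\tau+\sum_{r,k}a^\tau_{rk}e^{-\gamma kL}+O(\tau^2)$$

and

$$\frac{f(x_\tau(\omega))-f(0)}{2\gamma\tau^2}=\langle v_\tau,u\rangle-\frac{f(0)}2\|u\|^2+\sum_{r,k}a^\tau_{rk}\sqrt{kL}\,e^{-\gamma kL}p_{rk}+O(\tau^2). \tag{6}$$

We claim that $\beta_\tau=(f(0)+1)/(2\tau^2)$ is bounded. If $\beta_\tau\to+\infty$ along a sequence, then by (6) all negative descriptors eventually have $f>-1$ and coefficient $C$. Thus $A_\tau\le-2$ and $f(0)\le-3/2+o(1)$, a contradiction. If $\beta_\tau\to-\infty$, they all have coefficient zero. Thus $A_\tau\ge0$ and $f(0)\ge-1/2-o(1)$, again a contradiction.

It follows that $f(0)\to-1$, so positive descriptors eventually have coefficient $C$. By invertibility of the Gram matrix, $A_\tau\to A^{sg}$ and $a^\tau_{rk}\to a^{sg}_{rk}$.

Let $(\beta',\alpha',v')$ be any subsequential limit of $(\beta_\tau,\alpha^\tau,v_\tau)$. By (5) and (6), the quotient in (4) tends along this subsequence to

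$$h'(u,o)=\beta'+\gamma\langle v',u\rangle+o_{sg}.$$

For a negative descriptor, $\alpha_i'=C$ if $h'(\omega_i)>0$, and $\alpha'_i=0$ if $h'(\omega_i)<0$. Moreover $\sum_i\alpha_i'm_{y_is}=A^{sg}$.

*Identifying the limit.* In the representation of $h$, give all negative anchors a common coefficient such that $\sum_i\alpha_im_{y_is}=A^{sg}$. This does not change $v$. If $n_+$ descriptors are positive, the total coefficient of these anchors lies in $(Cn_+,Cn_++3/2)$. Since the list is anchored, their common coefficient lies in $(0,C)$.

For each negative descriptor, $\alpha_i$ and $\alpha'_i$ are subgradients of $C|\cdot|_+$ at $h(\omega_i)$ and $h'(\omega_i)$. Hence every term on the left of

$$\sum_{y_i\ne s}(\alpha_i'-\alpha_i)\big(h'(\omega_i)-h(\omega_i)\big)=-\gamma\|v'-v\|^2$$

is nonnegative. The identity holds because $\sum_{y_i\ne s}(\alpha'_i-\alpha_i)=0$. Therefore $v'=v$ and every term vanishes. At a negative anchor we have $h=0$, $h'=\beta'$ and $0<\alpha_i<C$, so its term would be positive if $\beta'\ne0$. Thus $h'=h$ for every subsequential limit. □

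We next define the interpolation program. Fix an integer $M$, and call $1,\dots,M$ the *nodes*. Let $\varphi$ be a polynomial of degree less than $2M$ with coefficients in $[-1,1]$. For a set $S$ of $N\ge1$ nodes, let $\varphi_S$ be the unique polynomial of degree less than $2N$ with the same values and first derivatives as $\varphi$ on $S$. Choose $B$, depending only on $M$, larger than $2|\varphi_S(b)|$ and $2|\varphi_S'(b)|$ for all such $\varphi$, all $S$, and all nodes $b$.

The variables are $t_b=(t_{b0},t_{b1},t_{b2})\in\mathbb R^3$ for each node, and the coefficients of $\chi(X)=\sum_{k<2M}c_kX^k$. For $0<\varepsilon<1$, collect them as

$$w=\big((t_b)_b,\ (\varepsilon^{2M-k}c_k)_k\big)\in\mathbb R^{5M}.$$

Put $\theta_b=(1,\varphi(b),\varphi'(b))$. For a sign $\sigma$, define the *node functions*

$$V_b(w)=1-\frac{\langle t_b,\theta_b\rangle}{\|\theta_b\|^2}+\varepsilon^{6M}\big(\sigma\varphi(b)-\chi(b)\big)$$

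and the $8M$ *link functions*

$$\pm\big(\chi^{(j-1)}(b)-\sigma't_{bj}\big)-B(1-t_{b0})-B\,\mathbf 1[\sigma'\ne\sigma],$$

indexed by the leading sign, the node $b$, $j\in\{1,2\}$ and $\sigma'\in\{\pm1\}$. All are affine in $w$, and only their constant terms depend on $\sigma$. The link functions do not depend on $\varphi$.

Program $\mathcal P(\varphi,S,\sigma)$ minimizes $\|w\|^2$ subject to all link functions, and all $V_b$ with $b\in S$, being nonpositive.

*Lemma 1.2:* This program is feasible. For fixed $\varphi$, $S$ and $\sigma$, its solution satisfies, as $\varepsilon\to0$,

$$V_b(w)=1+\varepsilon^{6M}\big(\sigma(\varphi-\varphi_S)(b)+o(1)\big),\qquad b\notin S .$$

*Proof:* Take $\chi=\sigma\varphi_S$, with $t_b=\theta_b$ on $S$ and $t_b=0$ elsewhere. This point is feasible by the choice of $B$. Its objective is $\sum_{b\in S}\|\theta_b\|^2+O(\delta^2)$, where $\delta=\varepsilon^{2M-2N+1}$.

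At the solution, therefore, $c_k=O(\varepsilon^{-2M})$, and the last term of each $V_b$ is $O(\varepsilon^{4M})=O(\delta^2)$. For $b\in S$, the constraint $V_b\le0$ gives $\langle t_b-\theta_b,\theta_b\rangle\ge-O(\delta^2)$, and so

$$\|t_b\|^2\ge\|\theta_b\|^2+\|t_b-\theta_b\|^2-O(\delta^2).$$

Comparing objective values, we obtain

$$\sum_{b\in S}\|t_b-\theta_b\|^2+\sum_{b\notin S}\|t_b\|^2+\sum_k(\varepsilon^{2M-k}c_k)^2=O(\delta^2).$$

Thus $t_b\to\theta_b$ on $S$, $t_b\to0$ elsewhere, and $c_k=O(\varepsilon)$ for $k\ge2N$.

The links with $\sigma'=\sigma$ now force $\chi(b)\to\sigma\varphi(b)$ and $\chi'(b)\to\sigma\varphi'(b)$ on $S$. Since Hermite interpolation is a linear isomorphism on polynomials of degree less than $2N$, we get $\chi\to\sigma\varphi_S$.

For $b\notin S$, all links involving $t_b$ are then strictly negative for small $\varepsilon$. No other constraint involves $t_b$, so optimality gives $t_b=0$ exactly. Substituting in $V_b$ proves the claim. □

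*Lemma 1.3:* Let $\varphi(X)=\sum_{k<2M}\eta^kU_kX^k$, where $0<\eta<1$ and the $U_k$ are independent and uniform on $[-1,1]$. Fix a set $S$ of $N$ nodes, $1\le N<M$, and put $\xi=\operatorname{sign}U_{2N}$. With constants depending only on $M$:

(i) with probability $1-O(\eta)$, $(\varphi-\varphi_S)(b)$ has sign $\xi$ at every node $b\notin S$;

(ii) $|\mathbb E[\xi F(\varphi_S)]|=O(\eta)$ for every measurable $F$ with $|F|\le1$.

*Proof:* Divide $\varphi$ by the monic polynomial $\prod_{b\in S}(X-b)^2$, which is positive at the other nodes. The remainder is $\varphi_S$. At every node the quotient equals $\eta^{2N}(U_{2N}+O(\eta))$. This proves (i).

For $j<2N$, the $j$th coefficient of the remainder is $\eta^j(U_j+\Delta_j)$, where $\Delta_j=O(\eta)$ depends only on $(U_k)_{k\ge2N}$. Given these variables, $(U_j+\Delta_j)_{j<2N}$ is uniform on a translate of $[-1,1]^{2N}$ by $O(\eta)$. The conditional mean of $F(\varphi_S)$ is therefore a constant plus $O(\eta)$. Since $\xi$ is determined by the conditioning variables and has mean zero, (ii) follows. □

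*Proof of Theorem 3.1:* We construct a random distribution and average over it.

*Step 1: The distribution.* Let $J=\lfloor\log_2G\rfloor$. Let $Q$ be the least multiple of $3J$ that is at least $2\cdot10^5(n+\ln\ell)$. By (2), $Q$ obeys the stated upper bound. Put $M=\lceil20\ell/Q\rceil$ and $D=15M$. For large $\ell$ we have $M\le21\ell/Q$ and $D+(Q+1)G\le\ell$, so the inputs fit in $\mathbb R^\ell$.

Split machines $1,\dots,Q$ into $J$ equal groups. Choose signs $\sigma_{sg}$, constant in $s$ on each group, such that all $2^J$ patterns occur as $g$ varies. Draw independent polynomials $\varphi_1,\dots,\varphi_Q$ as in Lemma 1.3. Indices in $\{1,\dots,Q\}$ are read cyclically.

Split $\mathbb R^D$ into three blocks of dimension $5M$, indexed by the residues modulo $3$. The positive parameters $\eta,\varepsilon,\rho,\Lambda,H,\tau$ will be fixed in this order, and will not be random.

For a class $q\ge1$, a node $b$ and a link index $e$, define a *regular* descriptor, labeled $q$, by the following table. Here $V_b$ is formed with $\varphi_{q-1}$, and constant terms are formed with $\sigma=\sigma_{sg}$.

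| Block | Features | Machines $s\ge1$ | Offset $o_{sg}$ |
|---|---|---|---|
| $q$ | zero | $s=q$ | $\rho$ |
| $q-1$ | linear part of $V_b$ | $s=q-1$ | $\rho$ times its constant term |
| $q+1$ | linear part of link $e$ | all $s\equiv q+1\pmod 3$ | $\rho$ times its constant term |

All its remaining offsets, including those for machine $0$, equal $-H$.

A *pin* is a descriptor labeled $0$ whose feature vector is $\pm\Lambda$ times a coordinate vector. Its offset is $H$ for machine $0$. For a machine $s\ge1$, its offset is $-H$ if the coordinate lies in block $s$, and $0$ otherwise.

An example is regular with probability $0.94$, an anchor with probability $0.04$, a pin with probability $0.01$, and a landmark with probability $0.01$. Within each kind, the indices are uniform. Inputs are obtained through Lemma 1.1.

The support is finite. The three kinds of descriptors have different offsets for machine $0$ or different feature vectors. For a regular descriptor, the zero block identifies $q$ modulo $3$, and the offsets then identify $q$. Thus, for small $\tau$, the input determines the label.

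*Step 2: Typical samples.* The *pattern* records the kinds and indices of all training and validation examples. It is independent of the polynomials. Call it *typical* if its training part satisfies these conditions:

1. The list is anchored.
2. Every pin occurs, and every link index occurs with a class of each residue modulo $3$.
3. Each class $q\ge1$ has between $1$ and $\ell/Q$ regular examples.

By (2), each landmark count and each count in condition 3 has mean at least an absolute constant times $\ln^2\ell$. The latter means equal $0.94\ell/Q$. For each machine, the expected excess of negative anchors over positive descriptors is at least $0.02\ell$. Chernoff bounds and a union bound give conditions 1 and 3 with probability tending to one.

Condition 2 concerns $54M\le\ell$ types. Each has probability at least $0.01/(30M)\ge3\ln\ell/\ell$ per draw. Hence, for $\ell$ large in terms of $C$, the pattern is typical with probability at least $1-10^{-5}$.

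For a typical pattern and $s\ge1$, let $S_s$ be the set of nodes in the regular training examples of class $s+1$. Then $1\le|S_s|\le M/20$. Let $\xi_s$ be the sign of Lemma 1.3 for $(\varphi_s,S_s)$. Given the pattern, these are independent uniform signs. The regular examples of class $s+1$ with unseen nodes have total probability

$$\pi_s=\frac{0.94}{Q}\Big(1-\frac{|S_s|}M\Big)\in\Big[\frac{0.89}Q,\frac1Q\Big].$$

*Step 3: The trained machines.* Let $\zeta>0$. We use repeatedly the following fact: if, for almost every outcome, a property holds for all sufficiently small values of a parameter, then some fixed value makes it hold outside an event of probability $\zeta$. All statements in this step concern typical patterns.

Choose $\eta$ so that Lemma 1.3(i) holds for all $s$ outside an event of probability $\zeta$, and the bound in Lemma 1.3(ii) is at most $\zeta$. Let $w_{sg}$ solve $\mathcal P(\varphi_s,S_s,\sigma_{sg})$. By Lemma 1.2, choose $\varepsilon$ so that, outside a further event of probability $\zeta$,

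$$\operatorname{sign}\big(V_b(w_{sg})-1\big)=\sigma_{sg}\xi_s\qquad\text{for all }s\ge1,\ g,\ b\notin S_s. \tag{7}$$

We construct an admissible function $h_{sg}$ for $s\ge1$. The program has affine constraints, so $-w_{sg}$ is a combination of the linear parts of its tight constraints, with multipliers $\mu_j\ge0$. Each constraint is carried by a regular training example that is negative for machine $s$. Give one such example the coefficient $\rho\mu_j/\gamma_g$. Give the other negative regular examples and the negative anchors coefficient zero. Choose $\rho$ so that, outside a further event of probability $\zeta$, these coefficients sum to at most $\min(C,1/4)$ for all $s$ and $g$.

Positive descriptors have no features in block $s$, so this block of $v$ equals $\rho w_{sg}/\gamma_g$.

Let $W$ bound the $1$-norms of all regular feature vectors, uniformly over the polynomials. Regular examples contribute a vector of $1$-norm at most $C\ell W$ to the other two blocks. Put $\Lambda=C\ell W/\min(C,1/4)$. The pins of those blocks can cancel this vector with coefficients summing to at most $\min(C,1/4)$. They then have $h_{sg}=0$. The pins of block $s$ receive coefficient zero.

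Choose $H>\gamma_1C\ell\max(W,\Lambda)^2$. An offset $\pm H$ then determines the sign of the output. On examples carrying a constraint of the program, $h_{sg}$ is $\rho$ times the value of that constraint function. Thus $h_{sg}$ is admissible. For machine $0$, giving all negative descriptors coefficient zero is admissible as well.

Now decode using the functions $h_{sg_s}$, for any $\mathbf g$. An anchor or a pin has a positive output only for its own class. A regular descriptor of class $s+1$ has output $\rho$ for its own class, output $\rho V_b(w_{sg_s})$ for class $s$, and nonpositive outputs for the other classes. If $b\in S_s$, it is classified correctly. If $b\notin S_s$, then by (7) it is misclassified exactly when $\sigma_{sg_s}\xi_s=1$.

All these decisions are strict, and there are finitely many. By Lemma 1.1, choose $\tau$ so that the Gaussian machines make the same decisions, and classify the landmarks correctly, outside a further event of probability $\zeta$. For typical patterns, outside an event of total probability $4\zeta$, we have shown that

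$$\operatorname{err}(\mathbf g)=\frac12\sum_{s=1}^Q\pi_s(1+\sigma_{sg_s}\xi_s)\qquad\text{for all }\mathbf g. \tag{8}$$

*Step 4: The regret.* Condition on a typical pattern. Call machine $s$ *exposed* if the validation set contains a regular example of class $s+1$. At most $n$ machines are exposed.

If $s$ is not exposed, the data depend on $\varphi_s$ only through $(\varphi_s)_{S_s}$. Condition also on the other polynomials and the randomness of the rule. Lemma 1.3(ii) then gives

$$|\mathbb E[\sigma_{s\hat g_s}\xi_s]|\le\zeta. \tag{9}$$

For (a), let $I$ range over the $J$ groups. All sign patterns are available, so Khintchine's inequality $\mathbb E|\sum a_s\xi_s|\ge(\sum a_s^2/3)^{1/2}$ gives

$$\mathbb E\min_g\sum_s\pi_s\sigma_{sg}\xi_s=-\sum_I\mathbb E\Big|\sum_{s\in I}\pi_s\xi_s\Big|\le-0.51\sqrt{J/Q}.$$

Let $n_I$ be the number of exposed machines in $I$. Since $\sigma_{s\hat g}$ is constant on each group, (9) and the Cauchy–Schwarz inequality give

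$$\mathbb E\sum_s\pi_s\sigma_{s\hat g}\xi_s\ge-\zeta-\frac1Q\sum_I\sqrt{n_I}\ge-\zeta-\frac{\sqrt{Jn}}Q\ge-\zeta-0.01\sqrt{J/Q}.$$

Atypical patterns contribute a nonnegative amount to the regret. By (8), the regret averaged over the polynomials is at least

$$\tfrac14(1-10^{-5})\sqrt{J/Q}-O(\zeta).$$

For small $\zeta$ this exceeds $0.2\sqrt{J/Q}$, and some choice of the polynomials does at least as badly as the average. Since $J\ge\frac12\ln G$ and $Q\le4\cdot10^5(n+\ln\ell)$, this proves (3).

For (b), each $\sigma_{sg}$ takes both signs as $g$ varies, so the minimum of (8) is zero. All terms of (8) are nonnegative. Keeping the unexposed ones and using (9), the averaged value of $\mathbb E\operatorname{err}(\hat{\mathbf g})$ is at least $0.44-O(\zeta)$. For small $\zeta$, some choice of the polynomials therefore satisfies

$$\mathbb E\operatorname{err}(\hat{\mathbf g})-100\,\Pr\Big\{\min_{\mathbf g}\operatorname{err}(\mathbf g)>0\Big\}\ge0.4 .$$

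As errors are at most one, both assertions follow. □

*Proof of Corollary 3.1:* The lower bound is (3). For the upper bound, condition on $D_\ell$. Let $\hat e(g)$ be the validation error, and let $\hat g$ and $g^*$ minimize $\hat e$ and $\operatorname{err}$, respectively. Then

$$\operatorname{err}(\hat g)-\operatorname{err}(g^*)\le\max_g\big(\operatorname{err}(g)-\hat e(g)\big)+\big(\hat e(g^*)-\operatorname{err}(g^*)\big).$$

The last term has mean zero. By Hoeffding's lemma, the maximum has mean at most $(\ln G)/t+t/(8n)$ for every $t>0$. The best $t$ gives $\sqrt{\ln G/(2n)}$. □

*Proof of Theorem 4.1:* We apply Lemma 1.1 with $Q=G=2$. Put

$$M=\ell^3,\qquad J=\lceil\ell^{2/3}\rceil,\qquad j_0=\lfloor0.34\ell\rfloor-J,\qquad\nu=\big(M(J+\tfrac12)\big)^{-1/2}.$$

Use orthonormal features $e_1,\dots,e_M,e'_1,\dots,e'_{2J}$, and let $\bar e=M^{-1}\sum_be_b$.

For an integer $N$, let $Z_{jg}(N)$ be $\min(N,j_0+g+j)$ if $j$ is even and $\max(N,j_0+g+j)$ if $j$ is odd. Put $k=N-j_0-g$. For $0\le k<2J$, increasing $N$ by one increases $\sum_jZ_{jg}(N)$ by $J-\lfloor k/2\rfloor+\lceil k/2\rceil$. Hence there are constants $d_g$ such that

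$$\sum_{j=1}^{2J}Z_{jg}(N)-(J+\tfrac12)N=d_g+\frac{(-1)^k}4,\qquad0\le k\le2J. \tag{10}$$

Define two kinds of descriptors.

| Kind | Label | $u$ | $o_{0g}$ | $o_{1g}$ | $o_{2g}$ |
|---|---|---|---|---|---|
| node $b\le M$ | $1$ | $e_b-\bar e+\nu\sum_je'_j$ | $-H$ | $-\gamma_gC\nu^2d_g$ | $0$ |
| clip $j\le2J$ | $0$ | $(-1)^j\Lambda e'_j$ | $H$ | $-(-1)^j\Lambda\gamma_gC\nu(j_0+g+j)$ | $0$ |

Nodes have total probability $0.34$, clips $0.01$, and landmarks $0.01$, each spread uniformly. The anchors of classes $0,1,2$ have probabilities $0.27,0.10,0.27$. These descriptors are distinct, so the problem is noise-free for small $\tau$.

Let $N$ count the sampled nodes. With probability tending to one, the following hold for the sample and for every list obtained from it by one deletion:

- the list is anchored and contains every clip;
- no node is repeated;
- $N\ge\ell/3$, and $0\le k\le2J$ for both widths.

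Indeed, the probability of a repetition is at most $\ell^2/M$, and the other statements follow from Chernoff bounds.

Consider such a list. For machine $1$, the positive examples contribute $C\nu N$ to coordinate $e'_j$ of $v$. Give one copy of clip $j$ the coefficient $C\nu|N-Z_{jg}(N)|/\Lambda$, and all other negative descriptors coefficient zero. That coordinate becomes $C\nu Z_{jg}(N)$. The clip has nonpositive output, and its output is zero whenever its coefficient is positive. For large $\Lambda$ the coefficients sum to at most $\min(C,1/2)$, so the resulting $h_{1g}$ is admissible.

For machines $0$ and $2$, zero coefficients on all negative descriptors are admissible when $H$ is large. Then $h_{0g}$ is negative on nodes and positive on clips, while $h_{2g}$ vanishes on both. Clips and anchors are classified correctly, and a node is classified correctly if $h_{1g}>0$ and incorrectly if $h_{1g}<0$.

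Since $\langle e_a-\bar e,e_b-\bar e\rangle=\mathbf 1[a=b]-1/M$, equation (10) gives

$$h_{1g}(\text{node }b)=\gamma_gC\Big(\mathbf 1[b\text{ is in the list}]+\frac{\nu^2}4(-1)^k\Big).$$

All decisions are strict, and there are finitely many lists. By Lemma 1.1, a single small $\tau$ makes the Gaussian machines reproduce them all and classify the landmarks correctly.

If $k$ is even, the test error is zero. Deleting a node makes it unseen and makes $k$ odd, so every sampled node is a LOO error. The LOO error is thus at least $N/\ell\ge1/3$.

If $k$ is odd, every unseen node is misclassified, and the test error is $0.34(1-N/M)\ge1/3$. Deleting a node makes $k$ even, so that node is classified correctly. All other deleted examples are classified correctly as well, and the LOO error is zero.

Finally, $k=N-j_0-g$ has opposite parities for $g=1$ and $g=2$. □

## References

[1] E. L. Allwein, R. E. Schapire, and Y. Singer, "Reducing multiclass to binary: A unifying approach for margin classifiers," *J. Machine Learning Res.*, vol. 1, pp. 113–141, 2000.

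[2] S. Arlot and A. Celisse, "A survey of cross-validation procedures for model selection," *Statist. Surveys*, vol. 4, pp. 40–79, 2010.

[3] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Machine Learning Res.*, vol. 2, pp. 499–526, 2002.

[4] M. C. Campi and S. Garatti, "Compression, generalization and learning," *J. Machine Learning Res.*, vol. 24, 2023.

[5] O. Chapelle, V. Vapnik, O. Bousquet, and S. Mukherjee, "Choosing multiple parameters for support vector machines," *Machine Learning*, vol. 46, pp. 131–159, 2002.

[6] T. G. Dietterich and G. Bakiri, "Solving multiclass learning problems via error-correcting output codes," *J. Artif. Intell. Res.*, vol. 2, pp. 263–286, 1995.

[7] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Comput. Geom.*, vol. 3, pp. 168–195, 2012.

[8] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger, "Fantastic generalization measures are nowhere to be found," arXiv:2309.13658, 2023.

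[9] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger, "Which algorithms have tight generalization bounds?" arXiv:2410.01969, 2024.

[10] T. Jaakkola and D. Haussler, "Probabilistic kernel regression models," in *Proc. 7th Int. Workshop Artificial Intelligence and Statistics*, 1999.

[11] M. Kearns and D. Ron, "Algorithmic stability and sanity-check bounds for leave-one-out cross-validation," *Neural Computation*, vol. 11, pp. 1427–1453, 1999.

[12] S. S. Keerthi and C.-J. Lin, "Asymptotic behaviors of support vector machines with Gaussian kernel," *Neural Computation*, vol. 15, pp. 1667–1689, 2003.

[13] Y. Lee, Y. Lin, and G. Wahba, "Multicategory support vector machines: Theory and application to the classification of microarray data and satellite radiance data," *J. Amer. Statist. Assoc.*, vol. 99, pp. 67–81, 2004.

[14] Y. Luo and R. F. Barber, "The limits of assumption-free tests for algorithm performance," arXiv:2402.07388, 2024.

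[15] I. Nachum, R. Urbanke, and T. Weinberger, "Minimax limits of k-fold cross-validation via majority," arXiv:2605.25859, 2026.

[16] A. Passerini, M. Pontil, and P. Frasconi, "New results on error correcting output codes of kernel machines," *IEEE Trans. Neural Networks*, vol. 15, pp. 45–54, 2004.

[17] R. Rifkin and A. Klautau, "In defense of one-vs-all classification," *J. Machine Learning Res.*, vol. 5, pp. 101–141, 2004.

[18] W. H. Rogers and T. J. Wagner, "A finite sample distribution-free performance bound for local discrimination rules," *Ann. Statist.*, vol. 6, pp. 506–514, 1978.

[19] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, pp. 612–613, 1979.

[20] V. Vapnik and O. Chapelle, "Bounds on error expectation for support vector machines," *Neural Computation*, vol. 12, pp. 2013–2036, 2000.
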